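# Horizon-Free and Near-Optimal Smoothed Regret for Latent Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much regret a *typical* Latent Markov Decision Process (LMDP) with context in hindsight forces. An adversary picks the LMDP, and each nonzero transition probability then receives an independent random relative perturbation of size $\sigma$. We give an algorithm with expected regret $\widetilde O(M\Gamma SA/\sigma)$ for $M$ contexts, $S$ states, $A$ actions and transition degree $\Gamma$. The bound is polylogarithmic in both the number of episodes $K$ and the horizon $H$, assumes no gap, and holds for every class of deterministic history-dependent policies. The algorithm does not know $\sigma$, and on every instance it also attains the variance-dependent bound of Zhou, Wang and Du (2023). A lower bound shows that, under mild size conditions, the smoothed minimax regret is $\widetilde\Theta(\min\{K,\sqrt{M\Gamma SAK},M\Gamma SA/\sigma\})$. The main tool is a maximal inequality for the optimal value that holds for all allocations of samples at once.

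## 1 Introduction

A Latent MDP is a mixture of $M$ MDPs with common states and actions. One of them, the context, is drawn at the start of each episode and hidden from the agent, so good policies depend on the whole history. With *context in hindsight*, the context is disclosed when the episode ends.

Kwon et al. (2021) gave the first regret bound in this setting. Zhou et al. (2023) improved it to the horizon-free bound $\widetilde O(\sqrt{\mathsf{Var}^\star M\Gamma SAK}+MS^2A)$, where $\mathsf{Var}^\star$ is the largest variance of the total reward of a policy. This bound adapts to the instance, but it still grows as $\sqrt K$ whenever $\mathsf{Var}^\star>0$. Their lower bound uses transition probabilities tuned to a precision of order $K^{-1/2}$.

For MDPs, gap-dependent bounds describe what happens without such tuning. An LMDP has exponentially many histories, and each can produce a near tie between actions. This leaves three questions. ① Does the $\sqrt K$ rate survive a small random perturbation of the LMDP? ② If it does not, can the faster rate be horizon-free? ③ What is the exact price in $M,\Gamma,S,A$ and the size of the perturbation? We answer all three, up to logarithmic factors.

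### 1.1 Main contributions and technical novelties

• **Horizon-free polylogarithmic regret.** Theorem 2 gives smoothed regret $\widetilde O(M\Gamma SA/\sigma)$, which is linear in the number of parameters. The same algorithm has worst-case regret $\widetilde O(\sqrt{\mathsf{Var}^\star M\Gamma SAK}+M\Gamma SA)$.

The obstacle is that the agent's sample counts depend on the perturbation. Conditioned on the counts, the instance need not be smooth any more. We overcome this in three steps.

1. We bound the optimal value from below by affine functions of the log-probabilities. Their curvature is governed by visit counts rather than by $H$.
2. We prove a maximal inequality (Lemma 10). On a typical instance, estimation noise adds little to the best of these functions, simultaneously for all count vectors.
3. That inequality constrains every coordinate of the occupancy, whereas exploration controls only averages. A log-barrier design and hypercontractivity convert the averages into coordinatewise constraints (Lemma 11).

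• **A matching lower bound.** Theorem 3 matches the upper bound in all of $M,\Gamma,S,A,\sigma,K$. It uses logarithmically many "referee" contexts, which force a low-regret agent to spread its episodes over a constant fraction of all state-action pairs.

• **"Typical" cannot be replaced by "every".** Theorem 4 gives a four-state family in which every algorithm has nearly $\sqrt K$ regret, infinitely often, on a dense set of fixed transition kernels.

## 2 Related Works

**LMDPs.** The closest work is Zhou et al. (2023), whose setting we adopt. Lee et al. (2023) prove $\sqrt K$ regret for POMDPs with hindsight. We know of no earlier smoothed regret bound for LMDPs.

**Horizon-free and gap-dependent regret.** Horizon-free bounds of order $\sqrt K$ are known for MDPs (Zhang et al., 2021; Zhou et al., 2026). The logarithmic bounds of Simchowitz and Jamieson (2019) and Chen et al. (2025) are polynomial in $H$ and sum inverse gaps over states. In an LMDP, these states would be histories.

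**Bayesian and smoothed analysis.** Lai (1987) proved $\log^2K$ Bayes regret for bandits with regular priors, and Atsidakou et al. (2023) gave finite-time versions. Bounds for MDPs under arbitrary priors are of order $\sqrt K$ (Goo and Hong, 2026). Smoothed analysis is due to Spielman and Teng (2004). Christ and Yannakakis (2023) use support-preserving perturbations of MDPs to study running time.

**Borrowed techniques.** Exposing one perturbed coordinate at a time is the idea behind the isolation lemma of Beier and Vöcking (2006), and we chain the steps as in Lindeberg's replacement method. Our affine lower bounds are those of expectation-maximization in reinforcement learning (Dayan and Hinton, 1997; Le Roux, 2016). Designing experiments through the width of an empirical process follows Katz-Samuels et al. (2020). Wang et al. (2025) obtain horizon-free bounds by changing measure on whole trajectories. Our lower bound adapts the encoding phase of Zhou et al. (2023) and the paired perturbations of Paninski (2008).

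## 3 Problem Setup

**Notations.** A *cell* is a triple $x=(m,s,a)$. An *edge* is a pair $e=(x,s')$, and we write $e\in x$. In a formula containing $e$, the letter $x$ denotes its cell. We put $X=MSA$ and $D=\Gamma X$.

A trajectory $\omega$ includes its context. Its total reward is $R$, and $n_x,n_e$ count its visits to $x$ and $e$. The expectation under policy $\pi$ and kernel $Q$ is $\mathbb E_Q^\pi$. Vector inequalities are coordinatewise, $\operatorname{osc}$ means maximum minus minimum, and $\xi$ is a vector of independent uniform signs.

For confidence $\delta$, let $\iota=\lceil C_0\ln(2MSAHK/\delta)\rceil$, where $C_0$ is a large absolute constant. The notation $\widetilde O$ hides powers of $\iota$.

### 3.1 Latent Markov Decision Process

Context $m$ has weight $w_m$, initial law $\nu_m$, deterministic reward $R_m(s,a)\ge0$ and transition law $P_x=P_m(\cdot\mid s,a)$. We write $P(e)=P_m(s'\mid s,a)$. Episodes last $H$ steps, and $R\le1$ almost surely under every policy. Each $P_x$ has at most $\Gamma$ points in its support.

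The agent knows $w$, $\nu$, the rewards and the bound $\Gamma$. It does not know $P$ or its support. It sees states and rewards during an episode, and the context afterwards.

### 3.2 Performance measure

Fix any nonempty class $\Pi$ of deterministic history-dependent policies. Such a class is finite. Let $V^\pi$ and $\mathsf{Var}^\pi$ be the mean and variance of $R$ under $\pi$, and let $V^\star$ and $\mathsf{Var}^\star$ be their maxima over $\Pi$. The agent plays $\pi^k\in\Pi$ in episode $k$, and

$$\mathsf{Regret}(K)=\sum_{k=1}^K\big(V^\star-V^{\pi^k}\big).$$

## 4 Smoothing for LMDPs

**Definition 1.** Let $P^0$ be a base kernel and $E$ its set of positive edges, so that $|E|\le D$. For $\theta\in\mathbb R^E$, put

$$P_\theta(e)=\frac{P^0(e)\exp(\theta_e)}{\sum_{e'\in x}P^0(e')\exp(\theta_{e'})}.$$

For $\sigma\in(0,1]$, a random $\theta$ is *$\sigma$-smooth* if its coordinates are independent, lie in $[-1,1]$ and have densities at most $1/\sigma$.

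The uniform law on $[-\sigma,\sigma]^E$ is an example. The perturbation is drawn once, before learning starts, and the agent then faces $P=P_\theta$. Rewards and supports are unchanged. We write $V^\pi(\theta)$ and $V^\star(\theta)$ for values under $P_\theta$.

## 5 Main Algorithms and Results

**Theorem 2.** *For every policy class $\Pi$, Algorithm 1 has the following guarantees.*

*(a) Take $\delta=1/K$. For every base kernel and every $\sigma$-smooth $\theta$,*

$$\mathbb E\,\mathsf{Regret}(K)\le O\!\left(\frac{M\Gamma SA}{\sigma}\,\iota^9\right),$$

*where the expectation is over $\theta$ and the interaction.*

*(b) For every LMDP, with probability at least $1-\delta$,*

$$\mathsf{Regret}(K)\le\widetilde O\big(\sqrt{\mathsf{Var}^\star M\Gamma SAK}+M\Gamma SA\big).$$

The algorithm uses neither $P^0$ nor the law of $\theta$. Part (b) reduces the lower-order term of Zhou et al. (2023) from $MS^2A$ to $M\Gamma SA$, although their algorithms do not need $\Gamma$ as input. Our result is statistical: the algorithm optimizes over $\Pi$, and we claim no computational efficiency. We have not optimized constants or logarithms.

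**Common notations.** Put

$$b=20\iota,\qquad\lambda=80\Gamma\iota,\qquad\kappa=2\cdot10^4\iota^2,\qquad B=48\iota\kappa^2.$$

For a positive count vector $N$, define the *load* of a trajectory and two derived quantities:

$$L_N=\lambda\sum_x\frac{n_x}{N_x},\qquad f_N=\min\{1,L_N\},\qquad G_N=\{L_N\le1\}.$$

Given a kernel $Q$ and counts $N$, define

$$v^\pi=\mathbb E_Q^\pi[R\mathbf 1_{G_N}],\qquad z^\pi(e)=\mathbb E_Q^\pi[R\mathbf 1_{G_N}n_e],\qquad g^\pi(e)=z^\pi(e)-z^\pi(x)Q(e).\tag{1}$$

Here and below, $z(x)=\sum_{e\in x}z(e)$. The vector $g^\pi$ is the gradient of the truncated value with respect to the logits of $Q$.

### 5.1 Elimination by Rademacher width

Each phase has two kinds of episodes. *Scout* episodes decide what to play. *Supply* episodes provide independent samples for the final estimates.

**Algorithm 1.** Start with $\Pi_0=\Pi$, and run phases $j=0,1,\dots$ until $K$ episodes have been played.

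1. Set $T=2^j$ and $u=20\lambda X\iota/T$. Discard all samples and set $N_x=b$ for every cell.
2. Call $\mathtt{Explore}(0)$. Let $Q,N^0$ be its first two outputs.
3. Call $x$ *active* if $N^0_x\ge\lambda$. Let $E_0$ consist of the edges of active cells with $Q(e)>0$. Compute (1) from $(Q,N^0)$ and define
$$W(n)=\mathbb E_\xi\max_{\pi\in\Pi_j}\sum_{e\in E_0}\frac{g^\pi(e)\,\xi_e}{\sqrt{n_xQ(e)}}.$$
4. Call $\mathtt{Explore}(y\mapsto W(N^0+y))$, obtaining $(Q^1,N^1,N'')$. Put $N'=N^0+N^1-N''$.
5. For each active $x$, split its first $\iota k_x$ supply samples into $\iota$ blocks of size $k_x=\lceil\kappa^2N'_x\rceil$. With $\widehat P_i$ the empirical kernel of block $i$, put
$$\widehat V_i^\pi=v^\pi+\sum_{e\in E_0}g^\pi(e)\frac{\widehat P_i(e)}{Q(e)},\qquad r=\frac{W(N')}{16\iota}+8u.$$
6. Let $\Pi_{j+1}$ consist of the $\pi\in\Pi_j$ with $\widehat V_i^\pi\ge\max_{\pi'\in\Pi_j}\widehat V_i^{\pi'}-r$ for more than half of the blocks. If samples are missing or no policy qualifies, set $\Pi_{j+1}=\Pi_j$.

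### 5.2 Exploration with a log-barrier

The subroutine reserves part of its counts for reducing the width. It then explores as if it had only the remaining counts $N''$. Samples and counts persist between the two calls of a phase.

**Algorithm 2: $\mathtt{Explore}(\mathcal W)$.** For $t=1,\dots,T$:

1. If $N_x\ge\lambda$, let $Q_x$ be the empirical law of the first $\lceil N_x/2\rceil$ scout samples of $x$. Otherwise choose $Q_x$ arbitrarily.
2. Choose $N''$ with $0<N''\le N$ to maximize
$$\frac1X\sum_x\ln N''_x-\ln\Big(\mathcal W(N-N'')+\frac1K\Big).\tag{2}$$
3. Choose $\pi_t\in\Pi_j$ to maximize $\mathbb E_Q^\pi f_{N''}$, and call the maximum $U_t$.
4. Play $\pi_t$ for one scout episode $\omega_t$ and $B$ supply episodes.
5. Increase each $N_x$ by $\min\{n_x(\omega_t),N_x/b\}$.

Return the triple $(Q,N,N'')$ used in steps 1–3 of the round with the smallest $U_t$.

Step 1 is possible because $x$ has at least $N_x-b$ scout samples and $\lambda\ge4b$. When $\mathcal W=0$, step 2 gives $N''=N$.

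## 6 Regret Lower Bounds

In this section $\Pi$ contains all deterministic history-dependent policies. The proofs are in Appendix B.3.

**Theorem 3.** *Let $\ell=\lceil\log_2(MSA)\rceil$. Assume $A\ge2$, $2\le\Gamma\le S$, $\min\{M,S,H\}\ge12\ell$ and $\sigma\le1/(64\ell^2)$. For every algorithm there is a base LMDP, with at most $M$ contexts, at most $S$ states and degree at most $\Gamma$, such that for $\theta$ uniform on $[-\sigma,\sigma]^E$,*

$$\mathbb E\,\mathsf{Regret}(K)\ge\Omega\!\left(\frac1\ell\min\Big\{K,\ \sqrt{M\Gamma SAK},\ \frac{M\Gamma SA}{\sigma}\Big\}\right).$$

Theorem 2 and the trivial bound $K$ match all three regimes. Thus the square-root growth lasts until $K\approx M\Gamma SA/\sigma^2$ and then stops, up to logarithms.

**Theorem 4.** *There is a family of kernels indexed by $p\in[0.6,0.7]$, with two contexts, four states and two actions, that has the following property. Fix horizons $H_K\to\infty$, a function $\phi(K)=o(\sqrt K)$ and any algorithm, which may depend on $K$. Then for all $p$ in a dense $G_\delta$ set, the expected regret over $K$ episodes of length $H_K$ exceeds $\phi(K)$ for infinitely many $K$.*

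In particular, no bound $C(P)\operatorname{polylog}(HK)$ can hold for every kernel.

### 6.1 Hard instance construction

We describe the base instances for Theorem 3. Let $2^p$, $2^{q_1}$ and $2^{q_2}$ be the largest powers of two not exceeding $M/4$, $S/8$ and $A$. Put $q=q_1+q_2$ and $n=\lceil\Gamma/8\rceil$, and note that $p+q\le\ell$.

An instance is specified by $\varepsilon\in[64\ell\sigma,1/\ell]$ and signs $t_{\alpha,\gamma,j}$, indexed by $\{0,1\}^p\times\{0,1\}^q\times[n]$. The number of signs is $D'=n2^{p+q}=\Theta(D)$.

**Contexts.** *Players* $(\alpha,y)\in\{0,1\}^p\times\{\pm1\}$ share weight $1/2$ equally. *Referees* $(i,c)\in[q]\times\{0,1\}$ share the rest equally.

**Announcement.** From a common start state, the episode crosses $p+q$ layers of two states, spelling a string $(\alpha,\gamma)$. A player spells its own $\alpha$, and referee $(i,c)$ spells $\gamma_i=c$. All other bits are fair.

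**Choice.** The agent descends a deterministic binary tree with $2^{q_1}$ leaves and plays one of $2^{q_2}$ actions at the leaf. This spells $\gamma'\in\{0,1\}^q$. Any other action at a leaf leads to an absorbing end state.

**Rewards.** Referee $(i,c)$ pays $\mathbf 1[\gamma'_i=c]$ and moves to the end state. Player $(\alpha,y)$ moves to a signal state $(j,o)\in[n]\times\{\pm1\}$ with probability

$$\frac{1+\varepsilon\,y\,o\,t_{\alpha,\gamma',j}}{2n}.$$

There the agent guesses $y$, earns $1$ if it is right, and moves to the end state. All other rewards are zero.

The instance has at most $M/2+2\ell$ contexts and $S/2+2\ell+4$ states. Its degree is $2n\le\Gamma$, and it ends within $2\ell+3$ steps.

## 7 Conclusion

A random perturbation of size $\sigma$ caps the regret of an LMDP at $\widetilde O(1/\sigma)$ per transition parameter, and this price is optimal up to logarithms. Two questions remain open. One is whether a planning oracle alone suffices, for instance through posterior sampling. The other is the correct power of the logarithm.

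## References

- A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis, S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. NeurIPS, 2023.
- R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
- S. Chen, R. Zhou, Z. Zhang, M. Fazel, S. S. Du. Sharp gap-dependent variance-aware regret bounds for tabular MDPs. arXiv:2506.06521, 2025.
- M. Christ, M. Yannakakis. The smoothed complexity of policy iteration for Markov decision processes. STOC, 2023.
- T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- P. Dayan, G. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation*, 1997.
- T. Goo, K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
- J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound. NeurIPS, 2020.
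- J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. RL for latent MDPs: Regret guarantees and a lower bound. NeurIPS, 2021.
- N. Le Roux. Efficient iterative policy optimization. arXiv preprint, 2016.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- J. Lee, A. Agarwal, C. Dann, T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. ICML, 2023.
- T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.*, 1987.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.
- M. Simchowitz, K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. NeurIPS, 2019.
- D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.
- Z. Wang, D. Zhou, J. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. ICLR, 2025.
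- Z. Zhang, X. Ji, S. S. Du. Is reinforcement learning more difficult than bandits? COLT, 2021.
- R. Zhou, R. Wang, S. S. Du. Horizon-free and variance-dependent reinforcement learning for latent Markov decision processes. ICML, 2023.
- R. Zhou, Z. Zhang, M. Fazel, S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

## A Technical lemmas

**(T1) Multiplicative martingale bounds.** Let $Y_1,\dots,Y_k\in[0,1]$ be adapted, with conditional means $m_t$. Each of

$$\sum Y_t\le2\sum m_t+\iota,\qquad\sum m_t\le2\sum Y_t+2\iota$$

holds with probability at least $1-\exp(-\iota)$. Indeed, $\exp(y)\le1+2y$ and $\exp(-y)\le1-y/2$ on $[0,1]$, so $\exp\sum(Y_t-2m_t)$ and $\exp\sum(m_t/2-Y_t)$ are supermartingales.

**(T2) Change of measure.** The same two inequalities and the Donsker–Varadhan formula give, for $0\le h\le1$,

$$\mathbb E_Qh\le2\mathbb E_Ph+\mathsf{KL}(Q\|P),\qquad\mathbb E_Ph\le2\mathbb E_Qh+2\mathsf{KL}(Q\|P).$$

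We also use the standard bound $\sum(\sqrt P-\sqrt Q)^2\le\mathsf{KL}(Q\|P)$.

**(T3) Method of types** (Cover and Thomas, 2006). If $Q$ is the empirical law of $k$ samples from a law $P$ on at most $\Gamma$ points, then $\mathbb P[\mathsf{KL}(Q\|P)>t]\le(k+1)^\Gamma\exp(-kt)$.

**(T4) Symmetrization and contraction** (Ledoux and Talagrand, 1991). For independent $Y_i$ and finitely many $\pi$,

$$\mathbb E\max_\pi\sum_i\big(h_i^\pi(Y_i)-\mathbb Eh_i^\pi(Y_i)\big)\le2\,\mathbb E\max_\pi\sum_i\xi_ih_i^\pi(Y_i).$$

Moreover, $\mathbb E\max_\pi\sum_it_ic_i^\pi\xi_i$ is nonnegative and nondecreasing in each $|t_i|$.

**(T5) Hypercontractivity** (Bonami's inequality; see O'Donnell, 2014). Obtain $\zeta$ from $\xi$ by independently keeping each sign with probability $\varrho$ and resampling it otherwise. Then $\|\mathbb E[\varphi(\xi)\mid\zeta]\|_p\le\|\varphi\|_q$ whenever $1<q\le p$ and $\varrho^2\le(q-1)/(p-1)$.

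**(T6) Logit expansion.** If $\|\beta\|_\infty\le1$, then

$$\ln P_{\theta+\beta}(e)\ge\ln P_\theta(e)+\beta_e-\sum_{e'\in x}P_\theta(e')(\beta_{e'}+\beta_{e'}^2).$$

This follows from $\exp(y)\le1+y+y^2$ on $[-1,1]$. In particular, the divergence from $P_\theta$ to $P_{\theta+\beta}$ at cell $x$ is at most $\sum_{e\in x}P_\theta(e)\beta_e^2$.

## B Skipped proofs

### B.1 Analysis of Algorithms 1 and 2

We state the lemmas and deduce Theorem 2. The lemmas are proved in Appendix B.2.

Fix $P=P_\theta$ with $\theta\in[-1,1]^E$. For an unperturbed instance, take $P^0=P$ and $\theta=0$. At most $\iota$ phases start, and each has $T\le K$, hence $u\ge1/K$. We analyze a phase conditionally on the past, as if it ran to completion.

For each cell, draw in advance two independent i.i.d. sequences from $P_x$. Scout episodes read one in order, and supply episodes read the other. Within a phase, the scouts are independent of the supply sequences.

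**Good events.** Call $(Q,N)$ *accurate* if $\mathsf{KL}(Q_x\|P_x)\le\lambda/(2N_x)$ whenever $N_x\ge\lambda$. Decreasing $N$ preserves accuracy.

**Lemma 5.** *With probability at least $1-\delta/(2\iota)$, the following hold in a phase.*

*(i) Every pair $(Q,N)$ in step 1 of Algorithm 2 is accurate. If $N_x\ge\lambda$ and $Q(e)>0$, then $Q(e)\ge1/N_x$ and $P(e)\le8\iota Q(e)$.*

*(ii) In each call, $\sum_t\mathbb E_P^{\pi_t}f_{N''_t}\le2\sum_tf_{N''_t}(\omega_t)+2\iota$.*

*(iii) Step 5 of Algorithm 1 has enough samples.*

**Stopped trajectories.** Given $N$, stop a trajectory at the first step $t$ with $\lambda\sum_{i\le t}1/N_{x_i}>1$, before drawing $s_{t+1}$. The stopped trajectory determines $f_N$ and $R\mathbf 1_{G_N}$. It makes transitions only from cells with $N_x\ge\lambda$. Let $d^\pi(x)$ be the expected number of transitions it makes from $x$ under $Q$.

**Lemma 6.** *Let $(Q,N)$ be accurate, fix $\pi$, and put $U=\mathbb E_Q^\pi f_N$. Sums over edges are restricted to $N_x\ge\lambda$ and $Q(e)>0$.*

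*(a) $U/4\le\mathbb E_P^\pi f_N\le3U$.*

*(b) $\lambda\sum_xd^\pi(x)/N_x\le U$ and $z^\pi(e)\le d^\pi(x)Q(e)$.*

*(c) The function*

$$\psi^\pi(\theta')=v^\pi+\sum_ez^\pi(e)\ln\frac{P_{\theta'}(e)}{Q(e)}$$

*satisfies $\psi^\pi(\theta')\le V^\pi(\theta')$ for all $\theta'\in\mathbb R^E$. At the true parameter,*

$$\psi^\pi(\theta)\ge V^\pi-4U,\qquad\Big|v^\pi+\sum_eg^\pi(e)\frac{P(e)}{Q(e)}-V^\pi\Big|\le4U.$$

*(d) Suppose $\beta_e^2\le1/(N_xQ(e))$. Then*

$$\Big|\sum_eg^\pi(e)\beta_e\Big|\le\min\Big\{1,\sqrt{(2\mathsf{Var}^\pi+7U)U}\Big\}.$$

*If $\underline g^\pi$ is built from $(Q,\underline N)$ with $\underline N\le N$, then $|\sum_e(g^\pi-\underline g^\pi)(e)\beta_e|\le\sqrt{U\,\mathbb E_Q^\pi f_{\underline N}}$.*

**Exploration and estimation.**

**Lemma 7.** *Under (i) and (ii), every $\pi\in\Pi_j$ satisfies $\mathbb E_Q^\pi f_{N^0}\le u$ and $\mathbb E_{Q^1}^\pi f_{N''}\le u$.*

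**Lemma 8.** *Condition on scouts satisfying (i) and (ii), and define the blocks from the supply sequences. With probability at least $1-\exp(-\iota)$, more than half of the blocks satisfy $\operatorname{osc}_{\pi\in\Pi_j}(\widehat V_i^\pi-V^\pi)\le r$.*

**The gain from noise.** The following quantity depends on the instance but not on the data.

**Definition 9.** A *minorant* is a pair $(c,z)$ with $z\in[0,\infty)^E$ whose function $\psi(\theta')=c+\sum_ez(e)\ln P_{\theta'}(e)$ is at most $V^\star(\theta')$ on all of $\mathbb R^E$. For $\eta>0$ and $\epsilon\in(\{0\}\cup[2^{-\iota},1])^E$, let $F_\epsilon$ be the pointwise supremum of $\psi$ over minorants satisfying

$$\epsilon_e^2\big(z(e)+z(x)P^0(e)\big)\le\eta\quad\text{for all }e.\tag{3}$$

With $\circ$ denoting the coordinatewise product, put

$$J_\eta(\theta)=\Big[\sup_\epsilon\ \mathbb E_\xi F_\epsilon(\theta+\epsilon\circ\xi)-V^\star(\theta)\Big]_+.$$

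Minorants form a convex set containing $(0,0)$, so $0\le F_\epsilon\le V^\star\le1$. The suprema here and in the proof of Lemma 10 are lower semicontinuous, hence measurable.

**Lemma 10 (Maximal inequality).** *If $\theta$ is $\sigma$-smooth, then $\mathbb EJ_\eta(\theta)\le660(\iota+1)D\eta/\sigma$.*

**Lemma 11 (Width).** *Let $\Delta_j=\max_{\pi\in\Pi_j}(V^\star-V^\pi)$ and $\eta=10^6\iota^2/T$. Under (i) and (ii),*

$$W(N')\le2\iota\big(\Delta_j+J_\eta(\theta)+127u\big).$$

**Proof of Theorem 2.** With probability at least $1-\delta$, the conclusions of Lemmas 5 and 8 hold in all phases. Work on this event, and index $T,u,\eta,r$ by the phase.

Call a block good if it satisfies the bound in Lemma 8. An optimal policy in $\Pi_j$ passes the test in every good block, so it is never eliminated. Every survivor passes in at least one good block. Hence $\Delta_{j+1}\le2r_j$.

For (a), Lemma 11 gives

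$$\Delta_{j+1}\le\tfrac14\Delta_j+\tfrac14J_{\eta_j}(\theta)+48u_j.$$

Multiply by $T_{j+1}=2T_j$, sum over the phases, and use $T_0\Delta_0\le1$. This yields

$$\sum_jT_j\Delta_j\le2+\sum_jT_j\big(J_{\eta_j}(\theta)+192u_j\big).$$

We have $T_ju_j=1600D\iota^2$, and Lemma 10 gives $T_j\mathbb EJ_{\eta_j}=O(D\iota^3/\sigma)$. Phase $j$ has $2(B+1)T_j$ episodes, where $B=O(\iota^5)$, and there are at most $\iota$ phases. The failure event contributes at most $\delta K=1$. This proves (a).

For (b), since $N'\ge N^0$, Lemmas 6(d) and 7 give $W(N')\le\sqrt{(2\mathsf{Var}^\star+7u_j)u_j}$. Thus $\Delta_{j+1}=O(\sqrt{\mathsf{Var}^\star u_j}+u_j)$. Summing $2(B+1)T_j\Delta_j$ over $T_j\le K$ proves (b). ∎

### B.2 Proofs of the lemmas

**Proof of Lemma 5.** (i) Let $Q_x$ be the empirical law of the first $k\le2HK$ scout samples. By (T3), $\mathsf{KL}(Q_x\|P_x)\le\Gamma\iota/k$ except with probability $\exp(-\iota/2)$.

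If $kP(e)\ge8\iota$, Chernoff's bound gives $Q(e)\ge P(e)/2$ except with probability $\exp(-\iota)$. Otherwise, $Q(e)>0$ implies $Q(e)\ge1/k>P(e)/(8\iota)$. Taking $k=\lceil N_x/2\rceil\le N_x$ gives (i).

(ii) This is (T1).

(iii) Fix a cell $x$, an index $i\in[B]$ and a level $h\in\{b,2b,\dots,2^\iota b\}$. In each of the $2T$ rounds, consider the function

$$\omega\mapsto\frac bh\min\{n_x(\omega),N_x/b\}\,\mathbf 1[N_x\le h]\in[0,1].$$

It has the same conditional mean on the scout episode and on the $i$-th supply episode. By (T1), its scout total is at most four times its supply total plus $5\iota$, except with probability $2\exp(-\iota)$.

Let $\bar N_x$ be the final count, and let $s_{x,i}$ be the number of visits to $x$ in the $i$-th supply episodes. Choosing $h\in[\bar N_x,2\bar N_x)$ gives

$$\bar N_x-b\le4s_{x,i}+\bar N_x/2.$$

An active cell has $\bar N_x\ge4b$, so $s_{x,i}\ge\bar N_x/16$. It therefore has at least $B\bar N_x/16=3\iota\kappa^2\bar N_x$ supply samples. This is at least $\iota k_x$, because $N'_x\le2\bar N_x$.

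The union bound ranges over polynomially many events in $MSAHK\iota$, so a large $C_0$ gives the stated probability. ∎

**Proof of Lemma 6.** We drop the superscript $\pi$ and write $G=G_N$.

(b) The load of the transitions actually made is at most $f_N$, which gives the first claim. The stopped trajectory crosses $e$ an expected $d(x)Q(e)$ times and equals the full trajectory on $G$, which gives the second.

By the chain rule, the divergence between the stopped laws under $Q$ and $P$ is therefore

$$\mathcal K=\sum_xd(x)\mathsf{KL}(Q_x\|P_x)\le U/2.\tag{4}$$

(a) Apply (T2) to $h=f_N$ and use (4).

(c) Let $\Lambda'$ be the likelihood ratio of the stopped trajectory under $P_{\theta'}$ relative to $Q$. It is positive $Q$-almost surely. Then

$$V(\theta')\ge\mathbb E_Q[R\mathbf 1_G\Lambda']\ge\mathbb E_Q[R\mathbf 1_G(1+\ln\Lambda')]=\psi(\theta').$$

Write $\Lambda$ for the ratio at $\theta'=\theta$. Stopped trajectories that are impossible under $Q$ have $P$-probability $1-\mathbb E_Q\Lambda$. Since $\Lambda-1-\ln\Lambda\ge0$,

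$$\mathbb E_P[R\mathbf 1_G]-\psi(\theta)\le\mathbb E_Q[\Lambda-1-\ln\Lambda]+1-\mathbb E_Q\Lambda=\mathcal K.$$

By (a), $\mathbb P_P(G^c)\le3U$. Hence $\psi(\theta)\ge V-4U$.

Next put $\rho_e=P(e)/Q(e)$. Then

$$v+\sum_eg(e)\rho_e-\psi(\theta)=\sum_ez(e)(\rho_e-1-\ln\rho_e)+\sum_xz(x)\Big(1-\sum_{e\in x}Q(e)\rho_e\Big).$$

Both brackets are nonnegative. Replacing $z(e)$ by its upper bound $d(x)Q(e)$ turns the right side into $\mathcal K$. So the left side lies in $[0,U/2]$, which proves the last claim.

(d) Over the transitions made by the stopped trajectory, define the martingale sum

$$Y=\sum_t\Big(\beta_{e_t}-\sum_{e\in x_t}Q(e)\beta_e\Big).$$

It has mean zero under $Q$, and $\mathbb E_QY^2\le\Gamma\sum_xd(x)/N_x\le U$. By (1),

$$\sum_eg(e)\beta_e=\mathbb E_Q[R\mathbf 1_GY]=\mathbb E_Q[(R\mathbf 1_G-V)Y].$$

The function $h=(R\mathbf 1_G-V)^2$ is at most $1$ and has $\mathbb E_Ph\le\mathsf{Var}^\pi+3U$. By (T2), $\mathbb E_Qh\le2\mathsf{Var}^\pi+7U$. Cauchy–Schwarz gives the first bound.

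For the second bound, the difference equals $\mathbb E_Q[R\mathbf 1_{G\setminus G_{\underline N}}Y]$, and $\mathbb P_Q(G_{\underline N}^c)\le\mathbb E_Qf_{\underline N}$. Apply Cauchy–Schwarz again. ∎

**Proof of Lemma 7.** Consider either call, and let $\Upsilon(N)$ be the maximum of (2). We have $\mathcal W\ge0$, and $\mathcal W(0)\le1$ by Lemma 6(d). Thus

$$\ln(b/2)\le\Upsilon(N)\le\ln\big(K(b+2HK)\big),$$

and this interval has length at most $\iota$.

Let $y$ be the increment of $N$ in round $t$. If some cap in step 5 binds, then $\sum_xy_x/N''_x\ge1/b\ge1/\lambda$. Otherwise this sum equals $L_{N''}(\omega_t)/\lambda$. In both cases it is at least $f_{N''}(\omega_t)/\lambda$.

The vector $N''+y$ is feasible for $N+y$ and leaves the argument of $\mathcal W$ unchanged. Therefore

$$\Upsilon(N+y)-\Upsilon(N)\ge\frac1X\ln\Big(1+\sum_x\frac{y_x}{N''_x}\Big)\ge\frac{f_{N''}(\omega_t)}{2\lambda X}.$$

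Summing gives $\sum_tf_{N''_t}(\omega_t)\le2\lambda X\iota$. By (ii) and Lemma 6(a), $\sum_tU_t\le4(4\lambda X\iota+2\iota)\le Tu$. The smallest $U_t$ is thus at most $u$. ∎

**Proof of Lemma 8.** Fix a block. Attach an independent uniform sign to each sample, and let $\Sigma_e$ be the sum of the signs on samples equal to $e$. Put

$$Y=\max_{e\in E_0}\frac{|\Sigma_e|}{\sqrt{k_xQ(e)}}.$$

For $|t|\le1$, we have $\mathbb E\exp(t\Sigma_e)\le\exp(k_xP(e)t^2)$. By (i), we may take $t=\pm(k_xQ(e))^{-1/2}$, and the right side is then at most $\exp(8\iota)$. Hence $\mathbb EY\le\ln(2D)+8\iota\le9\iota$.

Given the samples, the $\Sigma_e$ are independent and symmetric. Also,

$$\frac{|\Sigma_e|}{k_xQ(e)}\le\frac{Y}{\kappa\sqrt{N'_xQ(e)}}.$$

Applying (T4) to the maximum and to the minimum gives

$$\mathbb E\operatorname{osc}_\pi\big(\widehat V_i^\pi-\mathbb E\widehat V_i^\pi\big)\le\frac{36\iota}{\kappa}W(N')\le\frac1{32}\cdot\frac{W(N')}{16\iota}.$$

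By Lemmas 6(c) and 7, the bias has oscillation at most $8u$. Markov's inequality shows that each block fails with probability at most $1/32$. The blocks are independent, so at least half fail with probability at most $2^\iota32^{-\iota/2}\le\exp(-\iota)$. ∎

**Proof of Lemma 10.** Number the edges $1,\dots,|E|$. Let $F_\epsilon^i(\theta)$ be the expectation of $F_\epsilon$ after adding $\epsilon_e\xi_e$ to each coordinate $e\le i$ of $\theta$. Put $\Phi_i=\sup_\epsilon F_\epsilon^i$. Since $\Phi_0\le V^\star$,

$$J_\eta\le\sum_i[\Phi_i-\Phi_{i-1}]_+.$$

Fix $i$ and all coordinates of $\theta$ except $t=\theta_i$. For $h\in\{1,1/2,\dots,2^{-\iota}\}$, define

$$\Psi_h(t)=\sup\{F_\epsilon^{i-1}(\theta):h/2<\epsilon_i\le h\}\le\Phi_{i-1}(\theta).$$

Along the coordinate $e=i$, the first two derivatives of a minorant are

$$z(e)-z(x)P_{\theta'}(e)\qquad\text{and}\qquad-z(x)P_{\theta'}(e)\big(1-P_{\theta'}(e)\big).$$

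On $[-2,2]^E$ we have $P_{\theta'}(e)\le55P^0(e)$. If (3) holds with $\epsilon_i>h/2$, both derivatives are therefore at most $L=220\eta/h^2$ in absolute value.

Being $L$-Lipschitz, and being convex after adding $Lt^2/2$, are both preserved by averages and bounded suprema. So $\chi_h(t)=\Psi_h(t)+Lt^2/2$ is convex and $3L$-Lipschitz on $[-2,2]$. For $|t|\le1$, put

$$I_h(t)=\tfrac12\big(\chi_h(t+h)+\chi_h(t-h)\big)-\chi_h(t)\ge0.$$

Symmetric second differences of a convex function increase with the step. Thus, whenever $h/2<\epsilon_i\le h$,

$$F_\epsilon^i(\theta)\le\tfrac12\big(\Psi_h(t+\epsilon_i)+\Psi_h(t-\epsilon_i)\big)\le\Psi_h(t)+I_h(t).$$

If $\epsilon_i=0$, then $F_\epsilon^i=F_\epsilon^{i-1}$. Consequently $\Phi_i\le\Phi_{i-1}+\sum_hI_h$.

The measure $\chi_h''$ has mass at most $6L$ on $(-2,2)$, and $I_h(t)=\frac12\int[h-|s-t|]_+\,\chi_h''(ds)$. Hence

$$\int_{-1}^1I_h(t)\,dt\le3Lh^2=660\eta.$$

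The conditional density of $\theta_i$ is at most $1/\sigma$. Summing over the $\iota+1$ scales and at most $D$ edges finishes the proof. ∎

**Proof of Lemma 11.** Write $W=W(N')$ and $W_+=W+1/K$.

*Step 1: optimality of the split.* For a map $\xi\mapsto\pi(\xi)\in\Pi_j$, let

$$a_x=\mathbb E\sum_{e\in x,\ e\in E_0}\frac{g^{\pi(\xi)}(e)\,\xi_e}{\sqrt{N'_xQ(e)}}.$$

Then $W$ is the maximum of $\sum_xa_x$ over finitely many maps, and each such sum is smooth in $N'$.

For any $y\ge0$ and small $t>0$, replacing $(N',N'')$ by $(N'+ty,N''-ty)$ is feasible and cannot increase (2). Differentiating at $t=0$ shows that some maximizing map satisfies

$$\sum_xy_x\Big(\frac1{XN''_x}-\frac{a_x}{2W_+N'_x}\Big)\ge0.$$

By von Neumann's minimax theorem, a single mixture of maximizing maps makes every bracket nonnegative. Let $\pi$ be the resulting random policy, jointly distributed with $\xi$. Its coefficients satisfy

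$$\sum_xa_x=W,\qquad a_x\le\frac{2W_+N'_x}{XN''_x}.\tag{5}$$

*Step 2: half of the width lies on well-sampled cells.* Put $\underline N=\min\{N^0,N''\}$, and underline all quantities built from the accurate pair $(Q,\underline N)$.

Since $f_{\underline N}\le f_{N^0}+f_{N''}$, Lemmas 7 and 6(a) give $\mathbb E_Pf_{\underline N}\le6u$ for every policy in $\Pi_j$. Another use of Lemma 6(a) gives

$$\mathbb E_Qf_{\underline N}\le24u.\tag{6}$$

Let $\mu_x=\mathbb E\,\underline d^\pi(x)$. By Lemma 6(b), $\sum_x\mu_x/N''_x\le24u/\lambda$.

Put $\tau=96u/(\lambda X)=1920\iota/T$, and call an active cell *well-sampled* if $\mu_x\le\tau N'_x$. By (5), the other active cells have total coefficient at most

$$\frac{2W_+}{X\tau}\sum_x\frac{\mu_x}{N''_x}\le\frac{W_+}{2}.$$

Set $\epsilon_e=(N'_xQ(e))^{-1/2}$ for the edges of $E_0$ in well-sampled cells, and $\epsilon_e=0$ elsewhere. By (i) and $N^0_x\le N'_x\le2(b+2HK)$, the nonzero entries lie in $[2^{-\iota},1]$.

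By Lemma 6(d) and (6), replacing $g$ by $\underline g$ costs at most $\sqrt{24}\,u$. Since $1/K\le u$,

$$\mathbb E\sum_e\underline g^\pi(e)\epsilon_e\xi_e\ge W/2-6u.\tag{7}$$

*Step 3: from averages to constraint (3).* Draw $\zeta$ from $\xi$ as in (T5) with $\varrho=1/\iota$, independently of $\pi$ given $\xi$. Then $\zeta$ is uniform and $\mathbb E[\zeta\mid\xi,\pi]=\xi/\iota$.

By Lemma 6(c) and convexity, $\psi_\zeta=\mathbb E[\underline\psi^\pi\mid\zeta]$ is a minorant, with coefficients $z_\zeta=\mathbb E[\underline z^\pi\mid\zeta]$.

Fix a well-sampled $x$. The function $\varphi(\xi)=\mathbb E[\underline d^\pi(x)\mid\xi]$ lies in $[0,H]$ and has mean at most $\bar\mu=\tau N'_x$. Note that $\bar\mu\ge1/K\ge H\exp(-\iota)$. By (T5),

$$\big\|\mathbb E[\varphi\mid\zeta]\big\|_{\iota+1}\le\|\varphi\|_{1+1/\iota}\le\bar\mu\,(H/\bar\mu)^{1/(\iota+1)}\le\exp(1)\,\bar\mu.$$

By Markov's inequality and a union bound, outside an event of probability $X\exp(-\iota)\le u$, every well-sampled cell satisfies $\mathbb E[\underline d^\pi(x)\mid\zeta]\le8\tau N'_x$.

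On $E_0$ we have $P^0(e)\le8P(e)\le64\iota Q(e)$. So outside the exceptional event, Lemma 6(b) yields

$$\epsilon_e^2\big(z_\zeta(e)+z_\zeta(x)P^0(e)\big)\le8\tau(1+64\iota)\le\eta,$$

and hence $\psi_\zeta\le F_\epsilon$. On the exceptional event we still have $\psi_\zeta\le1\le F_\epsilon+1$. Therefore

$$\mathbb E\,\underline\psi^\pi(\theta+\epsilon\circ\zeta)=\mathbb E\,\psi_\zeta(\theta+\epsilon\circ\zeta)\le V^\star+J_\eta(\theta)+u.\tag{8}$$

The vector $\epsilon$ depends on the data, which is allowed because $J_\eta$ takes a supremum over $\epsilon$.

*Step 4: expansion.* By (T6) and $\underline z^\pi(x)\le\underline d^\pi(x)$,

$$\underline\psi^\pi(\theta+\epsilon\circ\zeta)\ge\underline\psi^\pi(\theta)+\sum_e\underline g^\pi(e)\epsilon_e\zeta_e-\sum_x\underline d^\pi(x)\sum_{e\in x}\big(|P(e)-Q(e)|\epsilon_e+P(e)\epsilon_e^2\big).$$

By (i), $\sum_{e\in x}P(e)\epsilon_e^2\le8\iota\Gamma/N^0_x$. By Cauchy–Schwarz and (T2), for active $x$,

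$$\sum_{e\in x}|P(e)-Q(e)|\epsilon_e\le\Big(\mathsf{KL}(Q_x\|P_x)\cdot2\sum_{e\in x}(P(e)+Q(e))\epsilon_e^2\Big)^{1/2}\le\frac{3\sqrt{\lambda\iota\Gamma}}{N^0_x}.$$

These two bounds add up to at most $\lambda/\underline N_x$. By Lemma 6(b) and (6), the whole error term is thus at most $24u$.

Lemma 6(c) and (6) also give $\underline\psi^\pi(\theta)\ge V^\star-\Delta_j-96u$. Taking expectations and using (7) and (8),

$$J_\eta(\theta)+u\ge\frac{W/2-6u}{\iota}-\Delta_j-120u.$$

Rearranging proves the lemma. ∎

### B.3 Proofs of the regret lower bounds

**Proof of Theorem 3.** All instances in Section 6.1 have the same support. Fix any $\theta\in[-\sigma,\sigma]^E$.

A trajectory has at most $2\ell$ random transitions, and smoothing changes each probability by a factor within $\exp(\pm2\sigma)$. Since $\varepsilon\ge64\ell\sigma$, the probability of any partial trajectory changes by a factor within $1\pm\varepsilon/8$.

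*Regret counts wrong signs.* Fix a policy $\pi$ and put $p_0=2^{-(p+q)}$. Compare $\pi$ with the policy that copies its actions during the announcement $(\alpha,\gamma)$, chooses $\gamma'=\gamma$, and guesses $y=o\,t_{\alpha,\gamma,j}$ at signal $(j,o)$.

Given an announcement and a choice $\gamma'$, the joint probability of that announcement, player $(\alpha,y)$ and signal $(j,o)$ lies within

$$\frac{p_0}{8n}\big(1+\varepsilon\,y\,o\,t_{\alpha,\gamma',j}\pm\varepsilon/4\big).$$

If $\pi$ chooses $\gamma$, each guess that differs from the comparator's therefore costs at least $p_0\varepsilon/(8n)$.

If $\pi$ does anything else, it loses the reward of some referee $(i,\gamma_i)$. That referee has joint probability at least $p_0/(4\ell)$ with the announcement, while the referees $(i,1-\gamma_i)$ have probability zero. From the players, $\pi$ gains at most $p_0\varepsilon/8$ over the comparator. Since $\varepsilon\le1/\ell$, its net loss is at least $p_0\varepsilon/8$, which covers the cost of $n$ wrong guesses.

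Let $\hat t_{\alpha,\gamma,j}$ be the guess of $\pi$ at $(j,+1)$ after announcement $(\alpha,\gamma)$, or $+1$ if $\pi$ does not choose $\gamma$. We have shown that

$$V^\star-V^\pi\ge\frac{\varepsilon}{8D'}\,\#\{(\alpha,\gamma,j):\hat t_{\alpha,\gamma,j}\ne t_{\alpha,\gamma,j}\}.\tag{9}$$

*The signs are hard to learn.* We apply Assouad's argument with $t$ uniform. Flipping $t_{\alpha,\gamma,j}$ affects only the cells of choice $\gamma$ in the players $(\alpha,\pm1)$. In each, it shifts two logits by at most $3\varepsilon\le1$, on edges of probability at most $1/n$. By (T6), the divergence per visit is at most $18\varepsilon^2/n$.

An episode makes only one choice. So after $k$ episodes, the divergences between transcripts, contexts included, sum to at most $18\varepsilon^2k$ over all $D'$ flips. By Pinsker's and Jensen's inequalities, the average total variation is at most $3\varepsilon\sqrt{k/D'}$.

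While $k\le D'/(36\varepsilon^2)$, this is at most $1/2$, so the next policy has at least a quarter of its signs wrong in expectation. By (9),

$$\mathbb E\,\mathsf{Regret}(K)\ge\frac{\varepsilon}{32}\min\Big\{K,\frac{D'}{36\varepsilon^2}\Big\}.$$

Choose $\varepsilon$ as the point of $[64\ell\sigma,1/\ell]$ nearest to $\sqrt{D/K}$. The right endpoint gives $\Omega(K/\ell)$, an interior point gives $\Omega(\sqrt{DK})$, and the left endpoint gives $\Omega(D/(\ell\sigma))$. Finally, average over $\theta$ and fix the worst $t$. ∎

**Proof of Theorem 4.** The states are *heads*, *tails*, *guess* and *end*, and episodes start at *heads*. From *heads* or *tails*, the process moves to *guess* with probability $1/2$ and otherwise tosses a coin. The two contexts have equal weight, and their coins have biases $1/3$ and $p$. At *guess*, the agent names a context, earns $1$ if it is right, and moves to the absorbing state *end*.

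A history with $i$ heads and $j$ tails has log-likelihood ratio

$$l_{ij}(p)=i\ln(3p)-j\ln\frac{2}{3(1-p)}.$$

The ratio of these two logarithms is positive, analytic and nonconstant on $[0.6,0.7]$. It is therefore rational on a dense set of interior points $p^*$, and each such point is a zero of some $l_{ij}$ with $i,j\ge1$. The zero is simple, because $l_{ij}$ is strictly concave and also vanishes at $1/3$.

Fix such a point and one corresponding history, and put $p_\pm=p^*\pm K^{-1/2}$. For large $K$ we have $H_K\ge i+j+2$, and the optimal guesses after this history differ under $p_+$ and $p_-$. A policy with the wrong guess loses at least $c(p^*)K^{-1/2}$, for some $c(p^*)>0$.

An episode contains at most one toss in expectation, so the divergence between the two $K$-episode transcripts is $O(1)$. The Bretagnolle–Huber inequality says that the two error probabilities of any test sum to at least $\frac12\exp(-\mathsf{KL})$. Hence, for all large $K$, the expected regret $r_K$ satisfies

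$$\max\{r_K(p_+),r_K(p_-)\}\ge c'(p^*)\sqrt K>\phi(K).$$

Each $r_K$ is continuous in $p$, since there are finitely many transcripts and policies. For every $K_0$, the set $\bigcup_{K\ge K_0}\{p:r_K(p)>\phi(K)\}$ is thus open and dense. By Baire's theorem, the intersection of these sets over $K_0$ is a dense $G_\delta$ set. ∎
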